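\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\intercal}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}

\title[A Squared Log-Log Barrier]{Average Adjusted Association: A Squared Log-Log Barrier for Worst-Case Fixed Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average adjusted association is the mean of the conditional log odds ratio between a binary outcome and a binary exposure. We ask how many confounders can be adjusted for before root-$n$ estimation of it becomes impossible. The design is fixed, the odds ratio is constant, all cell probabilities are bounded away from zero, and the prospective and retrospective logistic regressions are both correct, with no sparsity assumed. We construct well-conditioned designs with as many as $c(\log\log n)^2$ observations per confounder on which no estimator has worst-case error $O(n^{-a})$ for any $a>0$. This obstruction goes beyond the classical incidental parameter problem: if the design splits into equal strata with boundedly many coefficients each, then $C\log\log n$ observations per confounder give the root-$n$ rate. For arbitrary fixed designs $C\log n$ observations per confounder suffice, and we leave the remaining gap open.
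\end{abstract}

\maketitle

\section{INTRODUCTION}

Studies with a binary outcome $Y$ and a binary exposure $T$ usually report an odds ratio adjusted for confounders $X$. Jun and Lee (2023) summarize the conditional odds ratio $\OR(x)$ by $\theta_0:=\Exp\{\log\OR(X)\}$, the \emph{average adjusted association} (AAA). They estimate it efficiently from either prospective or retrospective probabilities, provided that these can be learned faster than $n^{-1/4}$. They also warn that this condition can fail in high dimensions even for correct logistic models. With $p$ confounders and no sparsity, it asks for $p=o(\sqrt n)$.

It is natural to hope that a better estimator would remove the restriction. In linear regression, least squares estimates the coefficient of the exposure at the root-$n$ rate with $p$ proportional to $n$, and no model for the confounders is needed (see Cattaneo, Jansson and Newey, 2018). A common odds ratio can be estimated at the same rate if the confounders are indicators of small strata (Mantel and Haenszel, 1959; Breslow, 1981), and there are results in the proportional regime for Gaussian confounders (Sur and Cand\`es, 2019). Is there a counterpart of least squares for the odds ratio, which works for every design, at least when $p=o(n)$?

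We prove that there is none. Suppose that the odds ratio is constant, that both the prospective and the retrospective logistic regressions are correct, and that the cell probabilities are bounded away from zero. Theorem~\ref{thm:lower} gives fixed designs, with nearly orthogonal columns and nearly equal leverages, for which
\[
n/p\asymp(\log\log n)^2
\]
and the minimax error is larger than every negative power of $n$. The model is a regular exponential family with $o(n)$ parameters, and its information bound for $\theta_0$ is of order $1/n$.

The square matters. In the classical incidental parameter problem, each nuisance coefficient belongs to one small stratum. Theorem~\ref{thm:upper}, which we include as a benchmark, shows that order $\log\log n$ observations per confounder suffice for equal strata with boundedly many coefficients, whatever the covariates within them. So no construction of that kind can prove Theorem~\ref{thm:lower}. We instead use the same coefficients in about $\log\log n$ layers, each at its own scale and in its own basis. Every layer conceals the perturbations that the later layers need. We do not determine the exact worst-case threshold: our results place it between the orders $(\log\log n)^2$ and $\log n$.

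\paragraph{\textbf{Related Literature}}
Positive results for many nuisance parameters restrict their number (Portnoy, 1988; Lin et al., 2024), the distribution of the design (Sur and Cand\`es, 2019), or the number that enter each independent unit (Bonhomme, Jochmans and Weidner, 2024). Bonhomme, Jochmans and Weidner (2026) describe orthogonal moments of all orders for logistic regression with a general design.

The closest negative results that we know concern binary panels of fixed length, where identification can fail (Chamberlain, 2010) although approximate moment conditions can be very accurate (Dhaene and Weidner, 2023). Those models have independent strata. Other lower bounds rely on unrestricted regression functions (Shah and Peters, 2020), or concern effects that vary over many categories (Zeng et al., 2024). We know of no published result that excludes all polynomial rates for a constant odds ratio under overlap with $p=o(n)$.

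Our proof borrows three ideas. Matching the moments of two priors is a standard route to lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). The layered design resembles superposition coding (Cover, 1972). The decoupling in Lemma~\ref{lem:regular} is the one used by Bauerschmidt and Bodineau (2019).

\section{AVERAGE ADJUSTED ASSOCIATION}

Let $\bX$ be a fixed $n\times p$ matrix with rows $x_i^\tr$. The pairs $(Y_i,T_i)\in\{0,1\}^2$ are independent, and
\begin{equation}\label{eq:model}
\Pr(Y_i=y,T_i=t)\ \propto\ \exp(y\,x_i^\tr\beta+t\,x_i^\tr\gamma+\theta_0\,yt).
\end{equation}
Equivalently, the following prospective and retrospective regressions both hold:
\begin{align*}
\operatorname{logit}\Pr(Y_i=1\mid T_i=t)&=x_i^\tr\beta+\theta_0t,\\
\operatorname{logit}\Pr(T_i=1\mid Y_i=y)&=x_i^\tr\gamma+\theta_0y.
\end{align*}
Here $\log\OR(x_i)=\theta_0$ for every $i$, so the AAA equals $\theta_0$. A lower bound in \eqref{eq:model} therefore applies to every larger fixed-design model, including those with heterogeneous odds ratios. We keep the overlap condition of Jun and Lee (2023).

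\begin{assumption}\label{ass:overlap}
For a fixed $\epsilon\in(0,1/4)$, we have $\Pr(Y_i=y,T_i=t)\ge\epsilon$ for all $i,y,t$.
\end{assumption}

Let $\mathcal P(\bX)$ be the set of laws \eqref{eq:model} that satisfy Assumption~\ref{ass:overlap}. Efficiency calculations reveal no difficulty in this model. Even if unit $i$ had two nuisance parameters of its own, its efficient information for $\theta_0$ would be $\{\sum_{y,t}1/\Pr(Y_i=y,T_i=t)\}^{-1}$. Hence the information bound is at most $4/(\epsilon n)$ for every design.

\section{LOWER BOUND}\label{sec:lower}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Our main result is the following.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/4)$ and $\eta\in(0,1/2)$. Let $n=mp\to\infty$, where $m$ is an integer with
\[
1\le m\le\Bigl(\frac{\eta}{4}\log\log n\Bigr)^2,
\]
and put $\Delta_n:=\exp\{-(\log n)^{1/2+\eta}\}$. There are $n\times p$ designs $\bX$ with the following properties.
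\begin{enumerate}
\item[(i)] The eigenvalues of $\bX^\tr\bX/m$ and the norms $|x_i|$ tend to one uniformly.
\item[(ii)] With the infimum taken over all estimators,
\[
\inf_{\widehat\theta}\ \sup_{P\in\mathcal P(\bX)}P\bigl(|\widehat\theta-\theta_0|>\Delta_n\bigr)\to1 .
\]
\item[(iii)] Any test of $\theta_0=0$ with level $\alpha$ over $\mathcal P(\bX)$ has power at most $\alpha+o(1)$ against some $P\in\mathcal P(\bX)$ with $\theta_0=\Delta_n$.
\end{enumerate}
\end{theorem}

Note that $n^a\Delta_n\to\infty$ for every $a>0$. By (i), every leverage is $\{1+o(1)\}p/n$. In the laws used in the proof, all cell probabilities tend to $1/4$.

We now describe the design. Put
\begin{equation}\label{eq:S}
\ell:=\log n,\qquad S:=\lfloor(\eta/3)\log\ell\rfloor,\qquad\delta:=e^{-6\sqrt\ell},
\end{equation}
so that $m\le S^2$ for large $n$. Choose orthogonal $p\times p$ matrices $H_0=I,H_1,\dots,H_S$ such that, for $a\ne b$, all entries of $H_{ab}:=H_aH_b^\tr$ are at most $p^{-1/3}$ in absolute value. Independent Haar matrices have this property with probability tending to one, since each entry violates it with probability at most $2\exp(-p^{1/3}/2)$. Index the units by $i=(j,a,l)$, where $1\le j\le p$ and $(a,l)$ ranges over a fixed set of $m$ pairs in $\{1,\dots,S\}^2$. With $\be_j$ the $j$th coordinate vector, set
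\begin{equation}\label{eq:design}
x_{(j,a,l)}:=\be_j+2^l\delta^aH_a^\tr\be_j .
\end{equation}
We call $j$ the stratum and $a$ the layer of the unit. The rows with a given $(a,l)$ form the matrix $I+2^l\delta^aH_a$, and $2^S\delta\to0$, which proves (i). Thus \eqref{eq:design} is a vanishing perturbation of the Mantel--Haenszel design with $p$ strata of size $m$.

The proof in the Appendix rests on the following mechanism. A mixture over $(\beta,\gamma)$ is proportional to $\exp(\theta_0\sum_iY_iT_i)$ times the Laplace transform of a positive measure, evaluated at the sufficient statistics. We want that transform to cancel the first factor. Within one stratum and layer, the sum $\sum_l2^lY_{(j,a,l)}$ determines up to $S$ outcomes, and likewise for the exposures. So interpolation can cancel their contribution, provided that $2^S$ is a small power of $\log n$. This accounts for one factor $\log\log n$.

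The interpolating prior for layer $a+1$ moves each of its coordinates with a small probability $\rho_{a+1}$. Because of the change of scale, each move is very large as seen from layer $a$. Because of the change of basis, it is also spread over all strata, and the moves add up to only about $\delta^{-1}\sqrt{\rho_{a+1}}$ per stratum. If this is much smaller than $\rho_a^2$, then the prior for layer $a$ can cancel it too. Hence $\log(1/\rho_a)$ grows by a constant factor per \emph{layer}, whereas in plain interpolation the corresponding cost grows by a constant factor per \emph{observation}. We can afford order $\log\log n$ layers, which is the second factor.

\section{A BENCHMARK ESTIMATOR}

Suppose now that $\bX$ is block diagonal, and that each block has $k$ columns and $mk$ rows. The entries within blocks are arbitrary, so $k=p$ covers every design with $n=mp$.

\subsection{Computational Algorithm}\label{sec:algorithm}

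The estimator combines two known devices: approximate conditioning (Pierce and Peters, 1999) and projection on powers of the sufficient statistic (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2026). It enumerates the outcome vectors of a block, so it is not practical for large blocks.

\begin{enumerate}
\item Divide the rows of each block into $G_0$ equal groups, discarding any remainder, where $G_0$ is a large constant depending on $\epsilon$. Let there be $G$ groups in all, each of $N$ units.
\item In each group, let $s(Y)\in\R^k$ list the inner products of the outcome vector with an orthonormal basis of the group's column space, padded with zeros if necessary. Partition $\R^k$ into cubes of side $N^{-12}$. Two outcome vectors belong to the same \emph{cell} if their values of $s$ lie in the same cube.
\item Hold the exposures fixed and let $U:=\sum_iT_iY_i$ within the group. Over the outcome vectors in the observed cell, regress $U$ on polynomials in $s$ of degree at most $d$, with weights $e^{uU}$. Let $\psi^d(u)$ be the residual at the observed outcome, and let $\Psi^d(u)$ be its sum over groups.
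\item Let $\widetilde\theta$ solve $\Psi^0(u)=0$. If $N\ge n^{1/10}$, set $\widehat\theta:=\widetilde\theta$. Otherwise let $\widehat\theta$ be the root of $\Psi^{\lceil\log n\rceil}$ nearest to $\widetilde\theta$. Set $\widehat\theta:=0$ if these rules do not define it.
\end{enumerate}

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\epsilon$, such that the following holds for all large $n$. If $\bX$ is block diagonal with blocks of size $mk\times k$ and $m\ge C\log(k\log n)$, then
\[
\sup_{P\in\mathcal P(\bX)}P\bigl(|\widehat\theta-\theta_0|>C/\sqrt n\bigr)\le1/4 .
\]
\end{theorem}

If $k$ is at most a fixed power of $\log n$, then order $\log\log n$ observations per confounder suffice. For arbitrary designs, order $\log n$ suffice. Theorem~\ref{thm:lower} shows that the dependence on $k$ cannot be removed by any estimator. In the range
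\[
C\log\log n\le n/p\le c(\log\log n)^2,
\]
every design with such small blocks admits the root-$n$ rate, while the design \eqref{eq:design} admits no polynomial rate.

\section{FURTHER DISCUSSIONS}

\subsection{Double Robustness and Orthogonality}

The doubly robust moment for the odds ratio is valid if either the prospective or the retrospective baseline is correct (Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Jun and Lee, 2023, Theorem 5.1). In Theorem~\ref{thm:lower} both baseline models are correct, and the conclusion holds for all estimators. Hence double robustness, cross-fitting and orthogonality of any order cannot restore a uniform polynomial rate on these designs. The doubly robust moment is nevertheless useful on the positive side: a version of it proves Lemma~\ref{lem:info}.

\subsection{Scope of the Lower Bound}

Theorem~\ref{thm:lower} is a worst-case statement for a fixed design, and the least favorable coefficients are dense. It does not cover covariates drawn independently after the coefficients have been chosen, nor sparse coefficients. In particular, it does not contradict the results of Jun and Lee (2023). It is also purely asymptotic, since \eqref{eq:S} gives several layers only for astronomically large $n$. What it rules out is a root-$n$ theory based only on $p/n\to0$, correct specification, overlap, and conditions on eigenvalues and leverages.

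\section{CONCLUSIONS}

For a constant odds ratio in a correctly specified fixed-design logistic model with overlap, $c(\log\log n)^2$ observations per confounder do not guarantee any polynomial rate of estimation. Confounders that are shared across strata can thus be strictly more costly than confounders confined to small strata. It remains open where the worst-case threshold lies between $(\log\log n)^2$ and $\log n$, and whether a similar barrier holds under random sampling.

\appendix

\section{Proofs of Theorems}

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that depend at most on $\epsilon$ and may change from line to line.

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}:} Part (i) was proved in Section~\ref{sec:lower}. For the other parts, we construct a prior for each small value of $\theta_0$, and we show that all the resulting mixtures are close to one law.

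\subsubsection*{Constants}
Let $D:=4^S$, $r:=\lceil\sqrt\ell\rceil$, $K:=5Dr$ and $M:=K^{C_0K}$, where $C_0$ is an absolute constant chosen in Lemma~\ref{lem:interp}. Put
\[
\lambda:=\frac{\delta}{8M\ell^2},\qquad\rho_0:=1,\qquad\rho_{a+1}:=\lambda^2\rho_a^4,\qquad\Delta^*:=\frac{\rho_S^2}{4MS}.
\]
Then $\log(1/\lambda)=O(4^S\sqrt\ell\log\ell)$ and $\log(1/\rho_S)\le4^S\log(1/\lambda)$. Since $\log16<3$,
\[
\log(1/\Delta^*)=O(16^S\sqrt\ell\log\ell)=o(\ell^{1/2+\eta}).
\]
Therefore $\Delta^*/\Delta_n\to\infty$, both $M$ and $1/\rho_S$ are $n^{o(1)}$, and $p^{-1/3}\le\sqrt{\rho_a}$ for all $a\le S$.

\subsubsection*{The likelihood}
Let $y_i:=2Y_i-1$. Define vectors $s_0,\dots,s_S\in\R^p$ by
\[
s_{0j}:=\frac1D\sum_{a,l}y_{(j,a,l)},\qquad s_{aj}:=\frac1D\sum_l2^ly_{(j,a,l)}\quad(a\ge1).
\]
Their entries lie in $\mathcal T:=D^{-1}\mathbb Z\cap[-1,1]$, and $\sum_iy_ix_i=D\sum_a\delta^aH_a^\tr s_a$. Let $\Xi:=K^{-1}\mathbb Z\cap[-1,1]$. For $\xi=(\xi_0,\dots,\xi_S)$ with $\xi_a\in\Xi^p$, set
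\[
\beta(\xi):=\frac2D\sum_{a=0}^S\delta^{-a}H_a^\tr\xi_a,\qquad
v_a:=\sum_{b>a}\delta^{a-b}H_{ab}\xi_b,\qquad
z_a:=\sum_{b>a}\delta^{b-a}H_{ab}s_b .
\]
Note that $v_a$ depends only on the later layers of $\xi$, and $z_a$ depends only on the data. We have
\[
\tfrac12\sum_iy_ix_i^\tr\beta(\xi)=\sum_{a,b}\delta^{a-b}s_a^\tr H_{ab}\xi_b=\sum_{a,j}\{\xi_{aj}(s_{aj}+z_{aj})+v_{aj}s_{aj}\}.
\]
Primes denote the same objects for the exposure, so that $y_i':=2T_i-1$ and $\gamma:=\beta(\xi')$.

For $a\ge1$, the number $s_{aj}$ determines all $Y_{(j,a,l)}$. Hence there is a function $u_a:\mathcal T^2\to[0,S]$ with $u_a(s_{aj},s'_{aj})=\sum_lY_{(j,a,l)}T_{(j,a,l)}$. Put $u_0:=0$. At $\theta_0=\theta$, the probability of $(y,y')$ is $L_\theta/Z_\theta(\xi,\xi')$, where $Z_\theta$ is the normalizing constant and
\begin{multline}\label{eq:L}
L_\theta:=\prod_{a,j}\exp\bigl\{\xi_{aj}(s_{aj}+z_{aj})+\xi'_{aj}(s'_{aj}+z'_{aj})\\
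+v_{aj}s_{aj}+v'_{aj}s'_{aj}+\theta u_a(s_{aj},s'_{aj})\bigr\}.
\end{multline}

We restrict $\xi$ and $\xi'$ to the set
\[
\mathcal E:=\bigl\{\xi:\ |H_{ab}\xi_b|_\infty\le\ell^2\sqrt{\rho_b}\ \text{ for all }a\ne b\bigr\}.
\]
For $b>a$ we have $\sqrt{\rho_b}\le\lambda^{b-a}\rho_a^2$. So on $\mathcal E$,
\begin{equation}\label{eq:v}
|v_a|_\infty\le\ell^2\rho_a^2\sum_{q\ge1}(\lambda/\delta)^q\le\rho_a^2/(4M).
\end{equation}
It follows that $\zeta_a:=\sum_b\delta^{a-b}H_{ab}\xi_b$ satisfies $|\zeta_a|_\infty\le1+|v_a|_\infty+2\delta\ell^2\le2$. Thus
\[
|x_{(j,a,l)}^\tr\beta(\xi)|=(2/D)\,|\zeta_{0j}+2^l\zeta_{aj}|\le8\cdot2^{-S}\to0 .
\]
Hence Assumption~\ref{ass:overlap} holds whenever $\xi,\xi'\in\mathcal E$ and $|\theta|\le\Delta^*$.

\subsubsection*{One stratum and one layer}
Let $\pi_a$ be the measure on $\Xi$ with mass $1$ at zero and mass $\rho_a/(2K)$ at each other point. Let $F_a(z):=\sum_{\omega\in\Xi}\pi_a(\omega)e^{\omega z}$.

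\begin{lemma}\label{lem:interp}
Let $f:\mathcal T^2\to(0,\infty)$ satisfy $|\log f|\le\rho_a^2/M$. There is a measure $\nu_{a,f}$ on $\Xi^2$, with $0.99\le\nu_{a,f}/(\pi_a\otimes\pi_a)\le1.01$, such that for all $\tau,\tau'\in\mathcal T$ the ratio
\[
R(z,z'):=\frac{\sum_{\omega,\omega'}\nu_{a,f}(\omega,\omega')\,e^{\omega(\tau+z)+\omega'(\tau'+z')}}{f(\tau,\tau')\,F_a(\tau+z)\,F_a(\tau'+z')}
\]
satisfies $0<R\le2$ on $\R^2$, and $|R-1|+|\nabla R|\le n^{-2}$ when $|z|,|z'|\le\sqrt\delta$.
\end{lemma}

\begin{proof}
We work with polynomials in $w=e^{z/K}$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. The $2D+1$ nodes $w_\tau:=e^{\tau/K}$ lie in $[1/2,2]$ and are at least $1/(2KD)$ apart. So their Lagrange polynomials $\Lambda_\tau$ have degree $2D$ and $\|\Lambda_\tau\|\le(6KD)^{2D}$. Let
\[
\Phi(x):=\sum_{q=r}^{2r-1}\binom{2r-1}{q}x^q(1-x)^{2r-1-q}.
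\]
Then $x^r$ divides $\Phi$, and $(1-x)^r$ divides $1-\Phi$. As a function of $w$, $F_a$ is analytic and bounded by an absolute constant on $|w-w_\tau|\le1/K$. By Cauchy's estimates, its Taylor polynomial $P_\tau$ of degree $r-1$ at $w_\tau$ has $\|P_\tau\|\le C(3K)^r$.

Define $g_\tau:=\Phi(\Lambda_\tau)P_\tau$. Its degree is at most $4Dr+r\le K$, so as a function of $z$ it is a combination of $e^{\omega z}$ with $\omega\in\Xi$. Moreover,
\[
\|g_\tau\|\le(1+2\|\Lambda_\tau\|)^{2r}\|P_\tau\|\le K^{CK}.
\]
The function $g_\tau-F_a$ has a zero of order at least $r$ at $\tau$, and $g_\tau$ has such a zero at every other point of $\mathcal T$. Let $\nu_{a,f}$ be the array of coefficients of
\[
F_a(z)F_a(z')+\sum_{\tau,\tau'}\{f(\tau,\tau')-1\}\,g_\tau(z)g_{\tau'}(z').
\]
The sum changes each coefficient by at most $2(2D+1)^2K^{2CK}\rho_a^2/M$, whereas every mass of $\pi_a\otimes\pi_a$ is at least $\rho_a^2/(2K)^2$. For a large absolute constant $C_0$, this gives the bounds on $\nu_{a,f}$, and hence $0<R\le2$.

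By the Schwarz lemma, for $\sigma,\tau\in\mathcal T$ and complex $|z|\le1$,
\[
|g_\sigma(\tau+z)-1\{\sigma=\tau\}F_a(\tau+z)|\le K^{CK}|z|^r .
\]
Now $K^{CK}=n^{o(1)}$ and $(2\sqrt\delta)^r\le n^{-3+o(1)}$. For complex $|z|\le2\sqrt\delta$ we also have $\operatorname{Re}F_a(\tau+z)\ge1$. Therefore $|R-1|\le n^{-3+o(1)}$ for complex $|z|,|z'|\le2\sqrt\delta$. Since $\delta^{-1/2}=n^{o(1)}$, Cauchy's estimate gives the bound on the gradient.
\end{proof}

\subsubsection*{The common law}
Let $Q$ be the law of $(y,\xi)$ proportional to
\[
\prod_{a,j}\pi_a(\xi_{aj})\exp\{\xi_{aj}(s_{aj}+z_{aj})\}.
\]
Its marginal $Q_1(y)$ is proportional to $\prod_{a,j}F_a(s_{aj}+z_{aj})$, and
\[
\bar\xi_{aj}(y):=\Exp_Q(\xi_{aj}\mid y)=(\log F_a)'(s_{aj}+z_{aj}).
\]
Let $B(y)$ be the number of pairs $(a,j)$ with $|z_{aj}|>\sqrt\delta$. Call $y$ \emph{regular} if $B(y)=0$ and $|H_{ab}\bar\xi_b(y)|_\infty\le\ell^2\sqrt{\rho_b}/2$ for all $a\ne b$.

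We use one consequence of Bernstein's inequality twice. Let $h$ be a row of $H_{ab}$ with $a\ne b$, so that $|h|=1$ and $|h|_\infty\le\sqrt{\rho_b}$. If $W_1,\dots,W_p\in[-1,1]$ are independent and $\Pr(W_j\ne0)\le8\rho_b$, then
\begin{equation}\label{eq:bern}
\Pr\bigl\{|h^\tr(W-\Exp W)|>\ell^2\sqrt{\rho_b}/8\bigr\}\le e^{-c\ell^2}.
\end{equation}

\begin{lemma}\label{lem:regular}
We have $\Exp_Q2^{B(y)}\to1$ and $Q(y\text{ is regular})\to1$.
\end{lemma}

\begin{proof}
The linear map $s\mapsto z$ has operator norm at most $\sum_{q\ge1}\delta^q\le2\delta$. Let $\sigma_j:=(\xi_{aj},s_{aj})_{0\le a\le S}\in[-1,1]^{2S+2}$, and stack these vectors into $\sigma$. We can write
\[
\xi^\tr z=\tfrac12\sigma^\tr J\sigma-\tfrac32\delta|\sigma|^2
\quad\text{with}\quad \delta I\preceq J\preceq5\delta I .
\]
Also, $\exp(\sigma^\tr J\sigma/2)\propto\int\exp(\phi^\tr\sigma-\phi^\tr J^{-1}\phi/2)\,d\phi$. This extends $Q$ to a joint law with a vector $\phi=(\phi_j)_j$. Given $\phi$, the strata are independent, and stratum $j$ has weights
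\begin{equation}\label{eq:site}
\exp\bigl(\phi_j^\tr\sigma_j-\tfrac32\delta|\sigma_j|^2\bigr)\prod_a\pi_a(\xi_{aj})e^{\xi_{aj}s_{aj}}.
\end{equation}
The joint law is invariant under changing the sign of $(y,\xi,\phi)$. The density $e^{-V}$ of $\phi$ satisfies
\[
\nabla^2V=J^{-1}-\operatorname{Cov}(\sigma\mid\phi)\succeq\{1/(5\delta)-2S-2\}I\succeq I/(6\delta).
\]
By the Bakry--\'Emery criterion and Herbst's argument (Ledoux, 2001, Chapter 5), this Hessian bound implies that every $A$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:herbst}
\Exp\exp\{g(\phi)-\Exp g(\phi)\}\le\exp(3\delta A^2).
\end{equation}

For a fixed vector $w$, the function $\phi\mapsto\Exp(w^\tr\sigma\mid\phi)$ is odd and $(2S+2)|w|$-Lipschitz. Hoeffding's lemma given $\phi$, followed by \eqref{eq:herbst}, yields
\[
\Exp e^{w^\tr\sigma}\le\exp\bigl[\{S+1+3\delta(2S+2)^2\}|w|^2\bigr]\le e^{2S|w|^2}.
\]
A signed sum of $q$ distinct entries of $z$ equals $w^\tr\sigma$ with $|w|\le2\delta\sqrt q$. So it exceeds $q\sqrt\delta$ with probability at most $e^{-q/(32S\delta)}$. Expanding $2^{B}=\prod_{a,j}(1+1\{|z_{aj}|>\sqrt\delta\})$ and summing over subsets and signs, we obtain
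\[
1\le\Exp2^{B}\le\bigl(1+2e^{-1/(32S\delta)}\bigr)^{p(S+1)}\to1 .
\]
In particular, $Q(B=0)\to1$.

Next fix a row $h$ of $H_{ab}$ with $a\ne b$. By \eqref{eq:herbst}, $|\phi|_\infty\le1$ except with probability $e^{-c\ell^2}$. For such $\phi$, \eqref{eq:site} gives $Q(\xi_{bj}\ne0\mid\phi)\le e^2\rho_b$. Consequently $\mu_j(\phi_j):=\Exp(\xi_{bj}\mid\phi)$ has gradient $\operatorname{Cov}(\xi_{bj},\sigma_j\mid\phi)$ of norm at most $C\sqrt S\rho_b$ on $[-1,1]^{2S+2}$. Let $\widetilde\phi$ be $\phi$ with its entries clipped to $[-1,1]$. The function $\sum_jh_j\mu_j(\widetilde\phi_j)$ is odd and $C\sqrt S\rho_b$-Lipschitz in $\phi$. By \eqref{eq:herbst}, it is at most $\sqrt{\rho_b}$ in absolute value except with probability $e^{-c\ell^2}$. Applying \eqref{eq:bern} given $\phi$, we conclude that
\[
Q\bigl(|h^\tr\xi_b|>\ell^2\sqrt{\rho_b}/4\bigr)\le e^{-c\ell^2}.
\]
Since $|h^\tr\xi_b|\le\sqrt p$, Jensen's inequality gives
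\[
\Exp\bigl(|h^\tr\bar\xi_b(y)|-\ell^2\sqrt{\rho_b}/4\bigr)_+\le\sqrt p\,e^{-c\ell^2}.
\]
As $1/\rho_b=n^{o(1)}$, Markov's inequality and a union bound over at most $p(S+1)^2$ rows complete the proof.
\end{proof}

\subsubsection*{The priors}
Fix $|\theta|\le\Delta^*$; all bounds below are uniform in $\theta$. Let $\widetilde v_{aj}$ and $\widetilde v'_{aj}$ be $v_{aj}$ and $v'_{aj}$ clipped at $\pm\rho_a^2/(4M)$. Define
\[
f_{aj}(\tau,\tau'):=\exp\{-\widetilde v_{aj}\tau-\widetilde v'_{aj}\tau'-\theta u_a(\tau,\tau')\}.
\]
This function satisfies the condition of Lemma~\ref{lem:interp}, and it depends on $(\xi,\xi')$ only through the layers $b>a$. Write $\nu_{aj}:=\nu_{a,f_{aj}}$. We take the prior
\[
\Pi_\theta(\xi,\xi')\ \propto\ 1\{\xi,\xi'\in\mathcal E\}\,Z_\theta(\xi,\xi')\prod_{a,j}\nu_{aj}(\xi_{aj},\xi'_{aj}).
\]
It is well defined because $0\in\mathcal E$, and it is supported on laws in $\mathcal P(\bX)$ with $\theta_0=\theta$. Let $\bar P_\theta$ be the mixture of these laws. Then $\bar P_\theta(y,y')$ is proportional to the sum of $L_\theta\prod_{a,j}\nu_{aj}$ over $\xi,\xi'\in\mathcal E$.

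To evaluate this sum, fix $(y,y')$ and define an auxiliary law $\Pr^*$ of $(\xi,\xi')$. Draw the layers in the order $a=S,S-1,\dots,0$. Given the later layers, draw the pairs $(\xi_{aj},\xi'_{aj})$ independently over $j$, with probabilities proportional to
\[
\nu_{aj}(\omega,\omega')\exp\{\omega(s_{aj}+z_{aj})+\omega'(s'_{aj}+z'_{aj})\}.
\]
The normalizing constant of this draw is
\begin{equation}\label{eq:norm}
f_{aj}(s_{aj},s'_{aj})\,F_a(s_{aj}+z_{aj})\,F_a(s'_{aj}+z'_{aj})\,R_{aj},
\end{equation}
where $R_{aj}$ is the ratio in Lemma~\ref{lem:interp}. By \eqref{eq:v}, no clipping occurs when $\xi,\xi'\in\mathcal E$. There the factor $f_{aj}$ in \eqref{eq:norm} exactly cancels the second line of \eqref{eq:L}. Hence
\begin{equation}\label{eq:mix}
\bar P_\theta(y,y')\ \propto\ Q_1(y)\,Q_1(y')\,W_\theta(y,y'),\qquad
W_\theta:=\Exp^*\Bigl[1\{\xi,\xi'\in\mathcal E\}\prod_{a,j}R_{aj}\Bigr].
\end{equation}

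By Lemma~\ref{lem:interp}, for all $(y,y')$,
\[
0\le W_\theta\le(1+n^{-2})^{p(S+1)}\,2^{B(y)+B(y')}.
\]
So Lemma~\ref{lem:regular} shows that $W_\theta$ has mean at most $1+o(1)$ under $Q_1\otimes Q_1$.

Now suppose that $y$ and $y'$ are regular. Then $\prod_{a,j}R_{aj}=1+o(1)$ uniformly. Under $\Pr^*$, given the layers after $b$, the variables $\xi_{bj}$ are independent over $j$. Each is nonzero with probability at most $(1.01/0.99)e^2\rho_b\le8\rho_b$. Its conditional mean is the derivative in $z_{bj}$ of the logarithm of the normalizing constant \eqref{eq:norm}, which equals $\bar\xi_{bj}(y)+O(n^{-2})$. Thus, for each row $h$ of $H_{ab}$ with $a\ne b$, the conditional mean of $h^\tr\xi_b$ is at most $\ell^2\sqrt{\rho_b}/2+O(n^{-3/2})$ in absolute value. By \eqref{eq:bern} and a union bound, $\Pr^*(\xi\in\mathcal E)\to1$. The same holds for $\xi'$. So $W_\theta=1+o(1)$ uniformly over regular pairs.

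We have shown that, under $Q_1\otimes Q_1$, the nonnegative variable $W_\theta$ tends to one in probability and has mean at most $1+o(1)$. Therefore $\Exp|W_\theta-1|\to0$, and \eqref{eq:mix} gives
\begin{equation}\label{eq:tv}
\sup_{|\theta|\le\Delta^*}\|\bar P_\theta-Q_1\otimes Q_1\|_{\mathrm{TV}}\to0 .
\end{equation}
Part (iii) follows by comparing $\bar P_0$ with $\bar P_{\Delta_n}$. For (ii), consider the multiples $\theta$ of $3\Delta_n$ in $[0,\Delta^*]$, whose number tends to infinity. The events $\{|\widehat\theta-\theta|\le\Delta_n\}$ are disjoint, so one of them has probability $o(1)$ under $Q_1\otimes Q_1$. By \eqref{eq:tv}, it has probability $o(1)$ under the corresponding $\bar P_\theta$, and hence under some law in the support of $\Pi_\theta$. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:upper}:} We use the notation of Section~\ref{sec:algorithm}, and first consider a single group. Let $\mathcal Q$ be the space of functions on $\{0,1\}^N$ that agree on each cell with a polynomial in $s$ of degree at most $d$.

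\begin{lemma}\label{lem:info}
There are $c,C_1>0$, depending only on $\epsilon$, such that if $N\ge C_1k\log(k\log n)$ and $d\le\lceil\log n\rceil$, then
\[
\Exp\Bigl[\min_{q\in\mathcal Q}\Exp\bigl\{(U-q(Y))^2\mid T\bigr\}\Bigr]\ge cN .
\]
\end{lemma}

\begin{proof}
Let $\mathsf H$ be the binary entropy function and $h:=\mathsf H(\epsilon)$. For a set $A$ of at most $hN/4$ units, let $\mathcal Q_A$ be spanned by the products of functions in $\mathcal Q$ with functions of $Y_A$. Let $e_{i,A}(Y;t)$ be the residual from projecting $Y_i$ on $\mathcal Q_A$ under the law given $T=t$, and let $\varrho(i,A,t)$ be its mean square.

We claim that $\sum_i\varrho(i,A,t)\ge cN$ for every $t$. Define $\widehat Y_i\in\{0,1\}$ by thresholding the projection at a level in $(1/2,2/3)$ that it never attains. Then $\Pr(\widehat Y_i\ne Y_i\mid T=t)\le9\varrho(i,A,t)$. There are at most $N^{13k}$ cells. By Warren (1968), $N\ge k$ real polynomials of degree at most $d'\ge1$ in $k$ variables have at most $(4ed'N/k)^k$ strict sign patterns. So the entropy of $\widehat Y$ is at most
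\[
|A|\log2+13k\log N+k\log\{4e(d+1)N/k\}\le hN/2
\]
if $C_1$ is large. The entropy of $Y$ given $T=t$ is at least $hN$. By Fano's inequality and concavity, the average error probability $\bar e$ satisfies $\mathsf H(\bar e)\ge h/2$. This proves the claim.

Let $T^i$ be $T$ with its $i$th entry set to zero, and define
\[
\chi_{i,A}:=\frac{(2T_i-1)\,p_i(Y_i\mid0)}{p_i(Y_i,T_i)}\,e_{i,A}(Y;T^i),
\]
where $p_i(y,t):=\Pr(Y_i=y,T_i=t)$ and $p_i(y\mid0):=\Pr(Y_i=y\mid T_i=0)$. Up to scale, this is the doubly robust moment with its prospective residual replaced by $e_{i,A}$. Summing over $T_i$ shows that, for every function $g$,
\[
\Exp\{\chi_{i,A}\,g(Y,T)\mid T^i=t\}=\Exp\bigl[e_{i,A}(Y;t)\{g(Y,t+\be_i)-g(Y,t)\}\mid T=t\bigr].
\]
Hence $\chi_{i,A}$ is orthogonal to every $g$ such that $g(\cdot,t)\in\mathcal Q_A$ for all $t$. Also, with $\bar\varrho:=\Exp\varrho(i,A,T^i)$,
\[
\Exp(\chi_{i,A}U)=\bar\varrho,\qquad\Exp\chi_{i,A}^2\le2\bar\varrho/\epsilon,\qquad\bar\varrho\ge\epsilon\,\Exp\varrho(i,A,T).
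\]
Start with $A=\emptyset$. By the claim, some $i$ has $\bar\varrho\ge c$, and necessarily $i\notin A$. Add it to $A$, and repeat for $\lfloor hN/4\rfloor$ steps. Since $\chi_{i,A}(\cdot,t)\in\mathcal Q_{A\cup\{i\}}$, the resulting variables are mutually orthogonal. They are also orthogonal to the minimizing $q$, which may depend on $T$. Bessel's inequality proves the lemma.
\end{proof}

We take $C$ in the theorem large relative to $G_0C_1$. Then the lemma applies, $G\ge G_0$, and $n/2\le GN\le n$.

Given $T$ and the cell, let $\Exp_u$ refer to the law with weights $e^{uU}$. Assumption~\ref{ass:overlap} gives $|x_i^\tr\beta|\le\log(1/\epsilon)$. So the true conditional law has density proportional to $e^{b^\tr s}$ with respect to the weighted law at $u=\theta_0$, where $|b|\le C\sqrt N$. On a cell, $b^\tr s$ varies by at most $\kappa:=CN^{-11}$. The density is therefore $1+O(\kappa)$, and it is within $C\kappa^{d+1}$ of a polynomial of degree $d$. Together with Lemma~\ref{lem:info} and $\operatorname{Var}(U\mid T)\le N/4$, this yields
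\begin{equation}\label{eq:psi}
|\Exp\psi^d(\theta_0)|\le CN\kappa^{d+1},\qquad cN\le\Exp\psi^d(\theta_0)^2\le N .
\end{equation}

\emph{Case 1: $N<n^{1/10}$.} Let $\mathsf P_u$ be the weighted projection on the polynomials, and let dots denote derivatives in $u$. Differentiating the normal equations gives
\[
\dot\psi=-\mathsf P_u(U\psi),\qquad\ddot\psi=-\mathsf P_u(U^2\psi+2U\dot\psi),\qquad\Exp_u\dot\psi=-\Exp_u\psi^2 .
\]
Thus $\psi,\dot\psi,\ddot\psi$ have weighted $L_2$ norms at most $N,N^2,3N^3$. For $|u-\theta_0|\le1/N$, the same bounds hold under the true law up to a constant factor. By \eqref{eq:psi} and Chebyshev's inequality, $\dot\Psi^d(\theta_0)\le-cn$ with probability tending to one. The integral of $|\ddot\Psi^d|$ over $I:=[\theta_0-3N^{-3},\theta_0+3N^{-3}]$ has mean $O(G)=o(n)$. So, with probability tending to one, $\dot\Psi^d\le-cn$ throughout $I$ for both $d=0$ and $d=\lceil\log n\rceil$.

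The function $\Psi^0$ is nonincreasing on $\R$, and $\Psi^0(\theta_0)=O_P(\sqrt n+n\kappa)$ by \eqref{eq:psi}. Hence $|\widetilde\theta-\theta_0|\le N^{-3}$ with probability tending to one. For $d=\lceil\log n\rceil$, \eqref{eq:psi} gives $|\Psi^d(\theta_0)|\le4\sqrt n$ with probability at least $0.9$. On these events $\Psi^d$ has exactly one root in $I$, and this root lies within $C/\sqrt n=o(N^{-3})$ of $\theta_0$. It is therefore the root nearest to $\widetilde\theta$.

\emph{Case 2: $N\ge n^{1/10}$.} Replace the conditional law in each cell by the weighted law at $\theta_0$. This changes the law of the sample by $O(G\kappa)=o(1)$ in total variation. Now $W:=\psi^0(\theta_0)/\sqrt N$ has conditional mean zero and $c\le\Exp W^2\le2$. Hoeffding's inequality given $T$ under the original law, the density bound and Jensen's inequality give $\Exp e^{3|W|}\le C$. Put
\[
\Gamma:=\frac{\Exp_{\theta_0}(W^2e^{-|W|})}{\Exp_{\theta_0}e^{|W|}}\in[0,1].
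\]
By the Cauchy--Schwarz inequality,
\[
(\Exp W^2)^2\le\Exp\Gamma\cdot\Exp\bigl[\Exp_{\theta_0}(e^{|W|})\,\Exp_{\theta_0}(W^2e^{|W|})\bigr]\le C\,\Exp\Gamma .
\]
So $\Exp\Gamma\ge c$, and the sum of $\Gamma$ over groups is at least $cG$ with probability $1-C/G$.

For $0<x\le1$ we have $W(e^{xW}-1)\ge xW^2e^{-|W|}$. Therefore
\[
\Exp_{\theta_0+u}U-\Exp_{\theta_0}U\ge uN\Gamma\qquad\text{for }0<u\le N^{-1/2},
\]
and the same lower bound holds for $\Exp_{\theta_0}U-\Exp_{\theta_0-u}U$. Also, $|\Psi^0(\theta_0)|\le5\sqrt n$ with probability at least $0.9$. Take $u=C_2/\sqrt n$ with $C_2$ large, and then take $G_0\ge C_2^2$ large, so that $u\le N^{-1/2}$. With probability at least $0.8$, the decreasing function $\Psi^0$ changes sign between $\theta_0-u$ and $\theta_0+u$. This completes the proof. \qed

\end{document}
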